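# BOUNDS FOR THE FACTORS OF A SYMMETRIC QUASIDEFINITE MATRIX IN TERMS OF ITS ANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanderbei proved that every symmetric permutation of a real matrix

$$K=\begin{bmatrix}-E&A^T\\ A&F\end{bmatrix},$$

with $E$ and $F$ symmetric positive definite, has a factorization $LDL^T$. Here the factors are bounded on both sides, for all permutations at once. Let $\tan\alpha_1\ge\tan\alpha_2\ge\cdots$ be the singular values of $F^{-1/2}AE^{-1/2}$, and let $G=\operatorname{diag}(E+A^TF^{-1}A,\ F+AE^{-1}A^T)$, permuted in the same way as $K$. It is shown that

$$\prod_j\Big(1-\frac{2\alpha_j}{(2j-1)\pi}\Big)^2\,G\ \preceq\ L|D|L^T\ \preceq\ \prod_j\Big(1+\frac{2\alpha_j}{(2j-1)\pi}\Big)^2\,G.$$

The order of $K$ does not appear. For every sequence of angles, the upper constant is optimal to within a factor 4 and the lower constant to within a factor 40. A refinement accounts for how often the permutation switches between the two blocks. Its analogue for real unsymmetric matrices with positive definite symmetric part has exactly optimal constants, for every order and every sequence of angles.

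**Key words.** quasidefinite matrices, matrix factorization, static pivoting, interior-point methods

**AMS subject classifications.** primary 65F05; secondary 15A23, 15A45

## 1. Introduction.

A real symmetric matrix

$$K=\begin{bmatrix}-E&A^T\\ A&F\end{bmatrix}$$

of order $N=n+m$ is *quasidefinite* when $E\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{m\times m}$ are positive definite. Vanderbei [11, Theorem 2.1] showed that such a matrix is *strongly factorizable*: for each permutation matrix $P$ we have $PKP^T=LDL^T$, with $L$ unit lower triangular and $D$ diagonal. One can therefore choose $P$ for sparsity alone. His theorem does not say how large the resulting factors can be, and that is the question studied here.

Put $J=\operatorname{diag}(-I_n,I_m)$ and

$$H=\begin{bmatrix}E&\\&F\end{bmatrix},\qquad G=KH^{-1}K=\begin{bmatrix}E+A^TF^{-1}A&\\&F+AE^{-1}A^T\end{bmatrix}.$$

Once an ordering is fixed, the letters $K,J,H,G$ denote the permuted matrices. A *run* of the ordering is a maximal string of consecutive indices on which $J$ has constant sign. We measure the factors by the positive definite matrix

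$$M=L|D|L^T.$$

Absolute values are entrywise, and $\preceq$ is the positive semidefinite order. The diagonal of $M$ is also the diagonal of $|L||D||L^T|$, the matrix that governs the rounding error bounds for elimination.

Let $Q$ be any real matrix of order $N$ with positive definite symmetric part $H$ and skew part $S$. The eigenvalues of the Hermitian pencil $(-iS,H)$ are $\pm\tan\alpha_j$ for $j\le\lfloor N/2\rfloor$, together with a zero when $N$ is odd, where

$$\pi/2>\alpha_1\ge\alpha_2\ge\cdots\ge0 .$$

We call the $\alpha_j$ the *angles* of $Q$ and extend the sequence by zeros. They are the nonnegative phases in the terminology of [12]. The angles are unchanged by congruence and transposition. Since $Q^{-1}=Q^{-1}Q^TQ^{-T}$, they are also unchanged by inversion. By the Courant–Fischer theorem, no angle increases when $Q$ is replaced by $V^TQV$ with $V$ of full column rank.

The angles of a quasidefinite $K$ are defined to be those of $KJ$, whose symmetric part is $H$. Their tangents are the singular values of $F^{-1/2}AE^{-1/2}$.

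The passage from $K$ to $KJ$ is due to Gill, Saunders, and Shinnerl [4], who used it to apply the analysis of Golub and Van Loan [6]. That analysis (see also Mathias [8]) gives

$$\big\|\,|L||D||L^T|\,\big\|_F\le N\|G\|_2. \tag{1.1}$$

Further properties of the class are collected in [3]. Rozložník, Okulicka-Dłużewska, and Smoktunowicz [10] bounded the conditioning of the triangular factor using only the leading submatrices at which the pivots change sign, and the idea of counting runs comes from their work. Feischl [2] proved that a bounded matrix with uniformly invertible leading submatrices has triangular factors of spectral norm $O(N^{1/2-\delta})$ for some $\delta>0$. He also gave a block version. All of these bounds grow with the order or with the number of blocks.

There is a classical theory for the corresponding linear problem. Macaev, Gohberg, and Krein bounded the real part of a Volterra operator by a multiple of $\sum\sigma_j/(2j-1)$, where the $\sigma_j$ are the singular values of its imaginary part. Convergence of this series also underlies the Gohberg–Krein existence theorem for triangular factorizations of operators; see [5]. Mathias [9] showed that the norm of entrywise multiplication by the matrix $(\operatorname{sign}(b-a))_{a,b}$ is a sum of cotangents. For small angles, our bounds reduce to first order to estimates of this kind. What is new is the exact nonlinear inequality, valid for arbitrary angles, and its consequences for the factors.

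The following reduction starts the argument. Its first assertion is Vanderbei's theorem, proved as in [4].

THEOREM 1.1. *Let $K$ be quasidefinite, in an ordering with $s$ runs. Then $K=LDL^T$ exists. Moreover, $KJ$ is congruent to a block upper triangular matrix $Z$ with $s$ identity blocks on its diagonal, such that $G^{-1}M$, $M^{-1}H$, and $(Z+Z^T)/2$ have the same eigenvalues.*

*Proof.* Each leading principal submatrix of $KJ$ has positive definite symmetric part, and hence positive determinant. So the leading principal minors of $K$ are nonzero and have the signs of those of $J$. The factorization therefore exists, and $D=J|D|$.

With $R=|D|^{1/2}L^T$ we have $K=R^TJR$ and $M=R^TR$. Set

$$Z=R^{-T}(KJ)R^{-1}=JRJR^{-1}. \tag{1.2}$$

This matrix is upper triangular. On each run $J$ is $\pm I$, so the corresponding diagonal block of $Z$ is $I$. Writing $Y=(Z+Z^T)/2$, we obtain

$$H=R^TYR,\qquad G=KH^{-1}K=(JR)^TY^{-1}(JR).$$

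Thus $M^{-1}H=R^{-1}YR$ and $G^{-1}M=(JR)^{-1}Y(JR)$. □

Taking traces gives $\operatorname{tr}G^{-1}M=N$. This implies $M\preceq NG$. It also implies (1.1), whose left side is at most $\|R\|_F^2=\operatorname{tr}M$.

Section 2 replaces the constant $N$ in $M\preceq NG$ by a function of the angles, and §3 shows how sharp that function is. Section 4 treats interior-point methods, §5 gives an example, and §6 states what remains open.

## 2. The main result.

For a sequence of angles $\alpha$ and an integer $s\ge1$, define

$$\Phi_s^\pm(\alpha)=\prod_{j=1}^{\lfloor s/2\rfloor}\left(\frac{\sin\dfrac{(2j-1)\pi\pm2\alpha_j}{2s}}{\sin\dfrac{(2j-1)\pi}{2s}}\right)^{2},\qquad 
\Phi^\pm(\alpha)=\prod_{j\ge1}\Big(1\pm\frac{2\alpha_j}{(2j-1)\pi}\Big)^2 .$$

All the sines have arguments in $(0,\pi/2)$. Hence $\Phi_s^+$ is nondecreasing, and $\Phi_s^-$ nonincreasing, in each angle. Since $(\sin y)/y$ decreases on this interval,

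$$0<\Phi^-\le\Phi_s^-\le1\le\Phi_s^+\le\Phi^+. \tag{2.1}$$

Only finitely many angles are nonzero, so $\Phi_s^\pm\to\Phi^\pm$ as $s\to\infty$.

THEOREM 2.1. *Let $K$ be quasidefinite with angles $\alpha$. In every ordering with $s$ runs, the factorization $K=LDL^T$ exists and $M=L|D|L^T$ satisfies*

$$\Phi_s^-(\alpha)\,G\preceq M\preceq\Phi_s^+(\alpha)\,G,\qquad \frac{H}{\Phi_s^+(\alpha)}\preceq M\preceq\frac{H}{\Phi_s^-(\alpha)}. \tag{2.2}$$

*In particular, these inequalities hold in every ordering with $\Phi^\pm(\alpha)$ in place of $\Phi_s^\pm(\alpha)$.*

Before giving the proof we record the size of the constants. If $r=\operatorname{rank}A\ge1$, then

$$\Phi^+\le\min\Big\{4r,\ \exp\Big(\frac4\pi\sum_j\frac{\alpha_j}{2j-1}\Big)\Big\}. \tag{2.3}$$

Indeed, the first factor of $\Phi^+$ is less than 4, and for $j\ge2$ the $j$th is at most $(2j/(2j-1))^2\le j/(j-1)$. The exponential bound follows from $1+y\le e^y$. We also have

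$$\cos^2\alpha_1\le\Phi^+\Phi^-\le\frac{16}{\pi^2}\cos^2\alpha_1. \tag{2.4}$$

This follows from Euler's product $\cos y=\prod_j\big(1-4y^2/((2j-1)\pi)^2\big)$. For the left inequality, raise every $\alpha_j$ to $\alpha_1$. For the right one, keep only the factor $j=1$ of $\Phi^+\Phi^-$ and use $\prod_{j\ge2}(1-(2j-1)^{-2})=\pi/4$.

The proof of Theorem 2.1 needs two lemmas. The first is a complex form of a formula of Liu, Hirche, and Cheng [7, Proposition 4.1], which they derived from the operator layer cake theorem of [1]. We include a direct proof. Logarithms are principal.

LEMMA 2.2. *Let $H$ be positive definite and $T$ Hermitian. For real $u$, let $\Pi(u)$ be the orthogonal projection onto the positive spectral subspace of $T-uH$. Put $\Delta(u)=\Pi(u)$ for $u>0$ and $\Delta(u)=\Pi(u)-I$ for $u<0$. Then*

$$\log(H+iT)-\log H=\int_{-\infty}^{\infty}\frac{\Delta(u)}{u-i}\,du .$$

*Proof.* Choose $c$ with $-cH\prec T\prec cH$, so that $\Delta$ vanishes outside $[-c,c]$. For $z\notin[-c,c]$, the numerical range of $H-T/z$ consists of numbers $h(1-u/z)$ with $h>0$ and $-c<u<c$. None of these lies in $(-\infty,0]$. Hence

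$$\Psi(z)=\log(H-T/z)-\log H$$

is holomorphic off $[-c,c]$, vanishes at infinity, and satisfies $\Psi(\bar z)=\Psi(z)^*$.

For $\operatorname{Im}z>0$, the spectrum of $zH-T$ lies in the upper half-plane, and

$$\Psi(z)=\log(zH-T)-(\log z)I-\log H .$$

Let $\Omega$ be the finite set consisting of $0$, $\pm c$, and the roots of $\det(uH-T)$. At a real point $u\notin\Omega$, the last expression extends continuously from above, and its limit is a Hermitian matrix plus $i\pi\Delta(u)$. The jump of $\Psi$ across the real axis is therefore $2\pi i\Delta(u)$.

To control $\Psi$ near $\Omega$, let $y=\operatorname{Im}z>0$ and $B=-i(zH-T)$. The Hermitian part of $B$ is $yH$, so $\|(B+tI)^{-1}\|_2\le(t+y\lambda_{\min}(H))^{-1}$ for $t\ge0$. We have $\log(zH-T)=\log B+(i\pi/2)I$ and

$$\log B=(B-I)\int_0^\infty(B+tI)^{-1}\frac{dt}{1+t}.$$

It follows that $\|\Psi(z)\|_2=O(1+|\log|\operatorname{Im}z||)$ for bounded nonreal $z$.

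Apply Cauchy's formula outside the union of $[-c,c]$ and the discs of radius $\rho$ about the points of $\Omega$. The circles contribute $O(\rho\log(1/\rho))$. Letting $\rho\to0$ gives $\Psi(z)=\int\Delta(u)(u-z)^{-1}du$. Now take $z=i$. □

The second lemma concerns a matrix built from a test vector. For $\varphi=0$ this is the device used in the linear theory [5].

LEMMA 2.3. *Let $x\in\mathbb R^s$ be a unit vector, let $0<\varphi<\pi/2$, and let $C(\varphi)$ be the Hermitian matrix with entries*

$$C_{ab}=x_ax_b\,\big(i\operatorname{sign}(b-a)-\tan\varphi\big).$$

*For $1\le j\le\lfloor s/2\rfloor$, its $j$th largest eigenvalue is at most $c_j^+(\varphi)$ and its $j$th smallest is at least $-c_j^-(\varphi)$, where*

$$c_j^\pm(\varphi)=\frac1s\cot\frac{(2j-1)\pi\pm2\varphi}{2s}.$$

*Proof.* Replace $\tan\varphi$ by a variable $u$. Since $u$ enters through the rank-one matrix $xx^T$, the determinant of $\lambda I-C$ is affine in $u$. At $u=\pm i$ this matrix is triangular, with diagonal entries $\lambda\pm ix_a^2$. So for real $\lambda$,

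$$\det(\lambda I-C)=\operatorname{Re}q(\lambda)+\tan\varphi\,\operatorname{Im}q(\lambda),\qquad q(\lambda)=\prod_a(\lambda+ix_a^2).$$

For $\mu>0$ put $\theta(\mu)=\sum_a\arctan(x_a^2/\mu)$. Then

$$\det(\pm\mu I-C)=(\pm1)^s\,|q(\mu)|\,\frac{\cos(\theta(\mu)\mp\varphi)}{\cos\varphi}.$$

The function $\theta$ has negative derivative and tends to zero at infinity. Hence the nonzero eigenvalues are simple. If $\pm\mu$ is the $j$th eigenvalue of its sign, counted by decreasing modulus, then

$$\frac{(2j-1)\pi}{2}\pm\varphi=\theta(\mu)\le s\arctan\frac1{s\mu}.$$

The inequality is the concavity of $\arctan$ on $[0,\infty)$, and it rearranges to $\mu\le c_j^\pm(\varphi)$. If there are fewer than $j$ eigenvalues of that sign, the assertion holds because $c_j^\pm(\varphi)>0$. □

The two lemmas combine as follows.

THEOREM 2.4. *Let $Z$ be real and block upper triangular, with $s$ identity blocks on its diagonal. Suppose that $Y=(Z+Z^T)/2$ is positive definite, and let $\alpha$ be the angles of $Z$. Then*

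$$\Phi_s^-(\alpha)\,I\preceq Y\preceq\Phi_s^+(\alpha)\,I.$$

*Proof.* Suppose first that all blocks have order one. Write $Z=Y+iT$, where $T$ is Hermitian and $\overline T=-T$, and apply Lemma 2.2 to $Y$ and $T$. Since $T+uY=-\overline{(T-uY)}$, we have $\Delta(-u)=-\overline{\Pi(u)}$ for all but finitely many $u>0$. Consequently,

$$\log Z-\log Y=\int_0^\infty\Big(\frac{\Pi(u)}{u-i}+\frac{\overline{\Pi(u)}}{u+i}\Big)du .$$

Substitute $u=\tan\varphi$, and write $\Pi(\tan\varphi)=\Pi'+i\Pi''$, with $\Pi'$ real symmetric and $\Pi''$ real skew. This gives

$$\log Z=\log Y+2\int_0^{\pi/2}\big(\tan\varphi\;\Pi'-\Pi''\big)\,d\varphi. \tag{2.5}$$

The matrix $\log Z$ is strictly upper triangular. So the $(a,b)$ entry of its symmetric part is $\operatorname{sign}(b-a)$ times the $(a,b)$ entry of its skew part. Reading both parts from (2.5), we find

$$(\log Y)_{ab}=-2\int_0^{\pi/2}\big(\operatorname{sign}(b-a)\,\Pi''_{ab}+\tan\varphi\;\Pi'_{ab}\big)\,d\varphi .$$

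Let $Yx=\lambda x$ with $x$ a real unit vector. Multiply the last equation by $x_ax_b$ and sum over $a$ and $b$. With $C(\varphi)$ as in Lemma 2.3, the result is

$$\log\lambda=2\int_0^{\pi/2}\operatorname{tr}\Big(C(\varphi)\,\overline{\Pi(\tan\varphi)}\Big)\,d\varphi. \tag{2.6}$$

By Sylvester's law of inertia, the projection in (2.6) has rank

$$\nu(\varphi)=\#\{j:\alpha_j>\varphi\}\le\lfloor s/2\rfloor .$$

By Ky Fan's principle, the trace lies between the sum of the $\nu(\varphi)$ smallest eigenvalues of $C(\varphi)$ and the sum of the $\nu(\varphi)$ largest. Lemma 2.3 now yields

$$-2\sum_{j\le\lfloor s/2\rfloor}\int_0^{\alpha_j}c_j^-(\varphi)\,d\varphi\ \le\ \log\lambda\ \le\ 2\sum_{j\le\lfloor s/2\rfloor}\int_0^{\alpha_j}c_j^+(\varphi)\,d\varphi .$$

The function $\pm c_j^\pm$ is the derivative of $\log\sin\big(((2j-1)\pi\pm2\varphi)/(2s)\big)$. The two outer expressions are therefore $\log\Phi_s^-(\alpha)$ and $\log\Phi_s^+(\alpha)$.

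For blocks of arbitrary order, let $x$ be any real unit vector. Choose unit vectors $v_1,\dots,v_s$, with $v_a$ supported on the $a$th block, whose span contains $x$. Put $V=[v_1\ \cdots\ v_s]$. Then $V^TZV$ is unit upper triangular of order $s$, and its angles are at most those of $Z$. The number $x^TYx$ is a Rayleigh quotient of its symmetric part. The first case and the monotonicity of $\Phi_s^\pm$ finish the proof. □

*Proof of Theorem 2.1.* The matrix $Z$ of Theorem 1.1 is congruent to $KJ$, so it has positive definite symmetric part and angles $\alpha$. By Theorem 2.4, the eigenvalues of $G^{-1}M$ and $M^{-1}H$ lie in $[\Phi_s^-,\Phi_s^+]$. This is (2.2), and the last assertion follows from (2.1). □

As a check, take the following matrix from [11, §3], shown with its $M$ and $G$:

$$K=\begin{bmatrix}-\epsilon&1\\1&\epsilon\end{bmatrix},\qquad M=\begin{bmatrix}\epsilon&-1\\-1&\epsilon+2/\epsilon\end{bmatrix},\qquad G=(\epsilon+1/\epsilon)I .$$

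Here $\tan\alpha_1=1/\epsilon$. The eigenvalues of $G^{-1}M$ are $1\pm\sin\alpha_1$, which are exactly $\Phi_2^\pm$.

## 3. Sharpness of the constants.

We first show that Theorem 2.4 is exact for every choice of angles.

LEMMA 3.1. *Let $s\ge1$, $k=\lfloor s/2\rfloor$, and $\pi/2>\alpha_1\ge\cdots\ge\alpha_k\ge0$. For either choice of sign, there is a real unit upper triangular $Z$ of order $s$ with these angles, whose symmetric part is positive definite and has $\Phi_s^\pm(\alpha)$ as an eigenvalue. If $s$ is even and the $k$ angles are equal, then $\log Z$ is supported on the odd superdiagonals.*

*Proof.* Put $\omega_j=((2j-1)\pi\pm2\alpha_j)/s$ and

$$p(\xi)=(1+\xi)^{s-2k}\prod_{j=1}^k(1-2\xi\cos\omega_j+\xi^2)=\sum_{l=0}^sp_l\xi^l .$$

Then $p_0=1$ and $p_l=p_{s-l}$. When all angles vanish, $p(\xi)=1+\xi^s$. Comparing with this case and using $2-2\cos\omega_j=4\sin^2(\omega_j/2)$, we get $p(1)=2\Phi_s^\pm(\alpha)$.

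Let $W$ be the matrix of order $s$ with ones on the first superdiagonal and zeros elsewhere, and set $Z=p(W)$. For $f=(\xi^a)_{a=0}^{s-1}$, the symmetry of the coefficients gives

$$(Zf)_a=\xi^a\sum_{l=0}^{s-1-a}p_l\xi^l,\qquad \xi^s(Z^Tf)_a=\xi^a\sum_{l=s-a}^{s}p_l\xi^l .$$

Thus $(Z+\xi^sZ^T)f=p(\xi)f$. For $w\ne0$, the eigenvalues of $Z+wZ^T$ are therefore the numbers $p(\xi)$ with $\xi^s=w$, and

$$\det(Z+wZ^T)=\pm\prod_{p(\zeta)=0}(w-\zeta^s). \tag{3.1}$$

The numbers $\zeta^s$ are $-e^{2i\alpha_j}$ and $-e^{-2i\alpha_j}$, together with $-1$ when $s$ is odd. None equals 1. So $Z+Z^T$ stays nonsingular as the angles are scaled down to zero, where it equals $2I$. It is therefore positive definite, and $p(1)$ is one of its eigenvalues.

If $\beta_j$ are the angles of $Z$, their definition shows that $\det(Z+wZ^T)$ has the roots $-e^{\pm2i\beta_j}$, together with $-1$ when $s$ is odd. Comparison with (3.1) gives $\beta=\alpha$.

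Finally, for $s=2k$,

$$\log Z=-\sum_{l=1}^{s-1}\frac2l\Big(\sum_{j=1}^k\cos l\omega_j\Big)W^l .$$

With equal angles, the $\omega_j$ form an arithmetic progression with difference $\pi/k$. The inner sum then vanishes for even $l$ with $0<l<2k$. □

This settles the extremal problem for the class studied by Golub and Van Loan.

THEOREM 3.2. *Let $Q$ be real of order $N$, with positive definite symmetric part $H$, skew part $S$, and angles $\alpha$. Let $Q=LDU$ with $L$ and $U^T$ unit lower triangular and $D$ diagonal, and put $G=H+S^TH^{-1}S$. Then both $LDL^T$ and $U^TDU$ lie between $\Phi_N^-(\alpha)G$ and $\Phi_N^+(\alpha)G$. Each constant is attained for every $N$ and every choice of the $\lfloor N/2\rfloor$ angles.*

*Proof.* The leading principal minors of $Q$ are positive, so $D\succ0$. The matrix

$$D^{-1/2}L^{-1}QL^{-T}D^{-1/2}=D^{1/2}UL^{-T}D^{-1/2}$$

is unit upper triangular and congruent to $Q$. Theorem 2.4 gives $\Phi_N^-LDL^T\preceq H\preceq\Phi_N^+LDL^T$. Invert these inequalities and use

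$$Q^T(LDL^T)^{-1}Q=U^TDU,\qquad Q^TH^{-1}Q=G .$$

This bounds $U^TDU$. Applying the result to $Q^T$ bounds $LDL^T$.

For equality take $Q=Z$ from Lemma 3.1. Then $U^TDU=Z^TZ$ and $G=Z^TH^{-1}Z$, so $G^{-1}U^TDU$ is similar to $H$. □

For symmetric matrices we prove the following.

THEOREM 3.3.

(a) *Let $m=n=k$, and prescribe $k$ equal angles. Each of the constants $\Phi_{2k}^\pm$ in (2.2) is attained by a quasidefinite matrix with these angles, in an ordering with $2k$ runs.*

*Now let $\alpha$ be any nonincreasing sequence in $[0,\pi/2)$ with finitely many nonzero terms, and let $0<c<\Phi^+(\alpha)/(1+2\alpha_1/\pi)^2$. The value $c=\Phi^+(\alpha)/4$ is always allowed. Each of the following holds for some quasidefinite matrix whose angles are exactly $\alpha$, in some ordering:*

(b) *$\lambda_{\max}(G^{-1}M)>c$;*

(c) *the largest entry of $|L||D||L^T|$ exceeds $c/2$ times the largest entry of $G$;*

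(d) *$\lambda_{\min}(G^{-1}M)<40\,\Phi^-(\alpha)$.*

*Proof.* We use three observations.

*Symmetrization.* Let $X$ be real and strictly upper triangular, and suppose that $e^X$ has positive definite symmetric part. Let $J$ be diagonal with entries $\pm1$ and $JXJ=-X$. Put $R=e^{-X/2}$ and $K=R^TJR$. Then $JRJR^{-1}=e^X$, so $KJ=R^Te^XR$. Hence $KJ+JK\succ0$, which says that $K$ is a permuted quasidefinite matrix with sign matrix $J$. Its angles are those of $e^X$, and the matrix (1.2) is $e^X$.

*Completion.* Suppose that indices are appended at the end of an ordering. The old $M$ and $H$ are then leading principal submatrices of the new ones. So the smallest interval containing the eigenvalues of $M^{-1}H$, or equivalently of $G^{-1}M$, can only grow.

In this way angles $\alpha'_j\le\alpha_j$ can be raised to $\alpha_j$. Let $\alpha$ have $r$ nonzero terms, and arrange $n\ge r$ by appending uncoupled indices. Let $v_j$ be orthonormal right singular vectors of $F^{-1/2}AE^{-1/2}$ for the values $\tan\alpha_j'$. Replace $F$ by $F\oplus I_r$, and append to $A$ the rows

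$$(\tan^2\alpha_j-\tan^2\alpha'_j)^{1/2}\,v_j^TE^{1/2},\qquad j=1,\dots,r .$$

The new angles are $\alpha$. For (b) and (d) it therefore suffices to find examples with angles at most $\alpha$.

*Splitting.* Let $B_1,B_2$ be positive definite, with $B_2J=JB_2$ and $\lambda_{\max}(B_2^{-1}B_1)>\gamma$. Then there are a vector $v$ and a sign $\sigma$ with

$$Jv=\sigma v,\qquad v^TB_2v=1,\qquad v^TB_1v>\gamma/2 .$$

To see this, split a maximizing vector into its components in the two eigenspaces of $J$. Its $B_2$-form is the sum of the $B_2$-forms of the components. Its $B_1$-form is at most twice the sum of their $B_1$-forms.

(a) Take $Z$ from Lemma 3.1, and symmetrize $X=\log Z$ with $J=\operatorname{diag}(-1,1,\dots,-1,1)$.

(b) Put $\beta_j=\alpha_{2j}$. For large $s$, let $Z$ be the matrix of Lemma 3.1 for the angles $\beta$ and the plus sign. Symmetrize

$$X=\log Z\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad J=I_s\otimes\begin{bmatrix}-1&0\\0&1\end{bmatrix}. \tag{3.2}$$

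The matrix $e^X$ is orthogonally similar to $Z\oplus Z^{-1}$. Its symmetric part is thus positive definite, and its angles $\alpha_2,\alpha_2,\alpha_4,\alpha_4,\dots$ are at most $\alpha$. By Theorem 1.1, $\lambda_{\max}(G^{-1}M)\ge\Phi_s^+(\beta)$, which tends to $\Phi^+(\beta)$ as $s\to\infty$.

For $0\le y\le1$ and $j\ge1$,

$$\Big(1+\frac y{4j-1}\Big)\Big(1+\frac y{4j+1}\Big)\le1+\frac{(8j+1)y}{16j^2-1}\le1+\frac y{2j-1}.$$

Take $y=2\alpha_{2j}/\pi$ and use $\alpha_{2j+1}\le\alpha_{2j}$. The product of the factors $2j$ and $2j+1$ of $\Phi^+(\alpha)$ is then at most the factor $j$ of $\Phi^+(\beta)$. Hence

$$\Phi^+(\alpha)\le(1+2\alpha_1/\pi)^2\,\Phi^+(\beta), \tag{3.3}$$

which proves (b).

(c) Start from the example in (b). By splitting, choose $v$ with $Jv=\sigma v$, $v^TGv=1$, and $v^TMv>c/2$. For $\rho>0$ set

$$\Gamma=\begin{bmatrix}I&\rho v\\0&1\end{bmatrix},\qquad K'=\Gamma^T(K\oplus\sigma)\Gamma .$$

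The matrix $\Gamma$ is unit upper triangular and commutes with $J\oplus\sigma$. So $K'$ is a permuted quasidefinite matrix with the same angles, and

$$G'=\Gamma^T(G\oplus1)\Gamma,\qquad M'=\Gamma^T(M\oplus1)\Gamma .$$

Their last diagonal entries are $\rho^2+1$ and $\rho^2v^TMv+1$. For large $\rho$, the first is the largest entry of $G'$, and the second exceeds $c/2$ times the first.

(d) We construct two examples and take the better one. Write $\Phi^\pm$ for $\Phi^\pm(\alpha)$.

The first is (3.2), with the minus sign in Lemma 3.1. It has $\lambda_{\max}(H^{-1}M)\ge1/\Phi_s^-(\beta)$. By (2.4) and (3.3),

$$\frac1{\Phi^-(\beta)}\ge\frac{\pi^2}{16}\sec^2\alpha_2\;\Phi^+(\beta)\ge\frac{\pi^2}{64}\sec^2\alpha_2\;\Phi^+ .$$

So for large $s$ this example has $\lambda_{\max}(H^{-1}M)>\sec^2\alpha_2\,\Phi^+/7$.

For the second, apply (b) to the sequence $(\alpha_2,\alpha_3,\dots)$. Since $\Phi^+(\alpha_2,\alpha_3,\dots)\ge\Phi^+/4$, we obtain a matrix $K$ with $\lambda_{\max}(M^{-1}H)>\Phi^+/16$. By splitting, choose $v$ with

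$$Jv=\sigma v,\qquad v^TH^{-1}v=1,\qquad v^TM^{-1}v>\Phi^+/32 .$$

Put $t=(\tan^2\alpha_1-\tan^2\alpha_2)^{1/2}$ and

$$K'=\begin{bmatrix}K&tv\\tv^T&-\sigma\end{bmatrix}.$$

This is a permuted quasidefinite matrix, in which $F^{-1/2}AE^{-1/2}$ has gained one row or column of length $t$. Its first angle is therefore at most $\alpha_1$. By interlacing, its $j$th angle is at most $\alpha_j$ for $j\ge2$.

Above the diagonal, the last column of its factor $R'$ is $tJR^{-T}v$. So the last diagonal entry of $M'$ is at least $t^2v^TM^{-1}v$, while that of $H'$ is 1. Hence $\lambda_{\max}(H'^{-1}M')\ge t^2\Phi^+/32$.

Let $\mu$ be the larger of the two maximal eigenvalues. By (2.4),

$$39\mu\ge(\sec^2\alpha_2+t^2)\,\Phi^+=\sec^2\alpha_1\,\Phi^+\ge1/\Phi^- .$$

By Theorem 1.1, the corresponding example has $\lambda_{\min}(G^{-1}M)=1/\mu<40\,\Phi^-$. □

COROLLARY 3.4. *Let $a_1\ge a_2\ge\cdots$ be an infinite sequence in $[0,\pi/2)$. There is a constant $c$ such that $M\preceq cG$, for every quasidefinite matrix with angles $\alpha_j\le a_j$ and every ordering, if and only if $\sum a_j/j<\infty$.*

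*Proof.* The product defining $\Phi^+(a)$ converges exactly when the series does. If it converges, use Theorem 2.1. If it diverges, apply Theorem 3.3(b) to the truncations of $a$. □

## 4. Application to interior-point methods.

For a linear program with inequality constraints and nonnegative variables, each interior-point iteration solves a quasidefinite system [11, §3]. The matrix $A$ and the ordering stay fixed, while the positive diagonal matrices $E$ and $F$ change. Vanderbei assesses an ordering by the quantity

$$\tau=\frac{\big\|\,|L||D||L^T|\,\big\|_\infty}{\|K\|_\infty}.$$

Theorem 2.1 bounds every entry of the matrix in the numerator.

COROLLARY 4.1. *For a quasidefinite matrix in an ordering with $s$ runs,*

$$\big(|L||D||L^T|\big)_{ab}\le\Phi_s^+\sqrt{G_{aa}G_{bb}} .$$

*If each row of $|L||L^T|$ has at most $\ell$ nonzeros, then $\tau\le\ell\,\Phi_s^+\max_aG_{aa}/\|K\|_\infty$.*

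*Proof.* We have $|L||D||L^T|=|R|^T|R|$. By the Cauchy–Schwarz inequality, its $(a,b)$ entry is at most $\sqrt{M_{aa}M_{bb}}$. Apply (2.2), and then sum along a row. □

By (2.1), the entrywise bound holds in every ordering with the constant $\Phi^+$. By Theorem 3.3(c), it fails in general with the constant $\Phi^+/8$.

When $E$ and $F$ are diagonal, the diagonal entries of $G$ are

$$E_{jj}+\sum_i\frac{A_{ij}^2}{F_{ii}}\qquad\text{and}\qquad F_{ii}+\sum_j\frac{A_{ij}^2}{E_{jj}} .$$

They can be computed in one pass through $A$, before any factorization. They may become large as the iterations proceed, so the corollary does not assert unconditional stability. It limits the further growth that an ordering can cause.

The conservative strategies of [11] eliminate one whole block first. They have $s=2$ and constant $1+\sin\alpha_1$. Vanderbei advises caution in mixing the two blocks, and $\Phi_s^+$ bounds the cost of doing so. However often the blocks are interleaved, the constant is at most $\Phi^+$. For $A\neq0$ this is at most $4\operatorname{rank}A$ at every iteration.

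## 5. An example.

The following family shows why all the angles are needed. Let $t$ be a positive integer and $E=I_n/t$, $F=I_m/t$. Let $A$ be any matrix whose $j$th singular value is at most $1/j$ for every $j$. Then $\alpha_j\le t/j$.

As in (2.3), the first $t$ factors of $\Phi^+$ have product at most $4t$. The logarithm of the product of the others is at most

$$\frac4\pi\sum_{j>t}\frac t{j(2j-1)}\le\frac4\pi\sum_{j>t}\frac t{2j(j-1)}=\frac2\pi .$$

Since $e^{2/\pi}<2$, we obtain

$$L|D|L^T\preceq8t\,G$$

for all $m$ and $n$, every rank of $A$, and every ordering.

No bound that uses only the order and the largest angle can give this conclusion. By Theorem 3.3(a), such a bound for order $2k$ must be at least $\Phi_{2k}^+(\alpha_1,\dots,\alpha_1)$. Each factor of this product is at least 1, and the $j$th tends to $(1+2\alpha_1/((2j-1)\pi))^2$ as $k\to\infty$. The product therefore tends to infinity whenever $\alpha_1>0$.

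## 6. Conclusions.

In every ordering of a quasidefinite matrix, $L|D|L^T$ is bounded above and below by multiples of $G$ that depend only on the angles. For real matrices with positive definite symmetric part, the constants $\Phi_N^\pm$ are exact. For quasidefinite matrices, $\Phi_s^\pm$ is exact in the case covered by Theorem 3.3(a), and $\Phi^\pm$ is optimal to within absolute factors for every sequence of angles.

We have not determined the exact constants for quasidefinite matrices with general angles. The results concern the exact factors, and they require $E$ and $F$ to be positive definite. In particular, they do not cover the zero diagonal entries that free variables and equality constraints produce in [11].
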